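\documentclass[oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\triang}{\hfill$\triangle$}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\setlist[enumerate]{label=\textit{(\roman*)},nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

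\title[Controllability of interacting particles from the boundary]{Quantum controllability of interacting particles on graph-like manifolds through small patches of the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{81Q93, 81Q35, 81V70, 35J10}

\begin{document}

\begin{abstract}
We study $N$ identical spinless bosons or fermions on a connected Thick Quantum Graph of dimension at least two, for instance a bounded domain of $\R^3$. The only access to the system is the Robin coefficient on a gate, made of one arbitrarily small boundary patch per wire. The interaction is a three-dimensional Coulomb repulsion of any strength or, more generally, a continuous non-negative pair potential that obeys a Hardy inequality and is nowhere additive on the gate. We prove that a generic Robin coefficient makes all the $N$-body eigenvalues rationally independent. We then show that, for generic profiles, one smooth scalar control, arbitrarily small and slow, approximates every unitary operator in the strong topology. For $N\geq2$ both statements are false without interaction.
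\end{abstract}

\maketitle

\section{Introduction}

In finite dimension, Quantum Control has shown that interactions are a resource. A network of coupled spins can often be steered by acting on a few of its sites \cite{BBBG09}, and for identical particles a single interaction usually promotes one-particle operations to a universal set \cite{OZ17}. Local control has also been established for chains of oscillators \cite{BB14}. All these results concern finitely many modes. A device that holds several electrons has infinitely many, and one would like to know whether its state can be steered from a small piece of its wall.

The standard criteria in infinite dimension require the spectrum of the uncontrolled Hamiltonian to be sufficiently non-resonant \cite{CMSB09,BCCS12,BLP24}. For one particle this holds for generic potentials \cite{MS10} and generic domains \cite{PS10}; see \cite{MPS14} for a nanostructure driven by a gate voltage, and \cite{MN15} for several independent particles. These genericity theorems do not apply to an interacting system. The potential on the configuration space cannot be chosen freely, since the interaction is given and only one-body terms can be altered. Moreover, without interaction no one-body perturbation removes the resonances. A proof of non-resonance therefore has to use the interaction, at its given strength.

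Control through self-adjoint boundary conditions was proposed in \cite{BP19}. Balmaseda, Lonigro and P\'erez-Pardo \cite{BLP21} developed it on Thick Quantum Graphs, which are circuits whose wires are manifolds of any dimension, with quantum computation among their motivations. They treat one particle, driven by the phases in the conditions at the interfaces, with piecewise differentiable controls and piecewise weak solutions. The spectral hypotheses of \cite{CMSB09} are assumed there, and position-dependent boundary parameters are suggested as a help in meeting them. Recently Lonigro \cite{Lon27} dispensed with gap conditions for controls of rank one, but a boundary term in dimension two or more has infinite rank.

In this work we prove non-resonance and controllability for interacting particles on such circuits, using only the Robin coefficient on one small patch of each wire. The interaction must not split into one-body terms anywhere on these patches. The Coulomb repulsion in three dimensions meets this requirement at every strength. The metric, the external potential and the interaction are not assumed generic, the rest of the boundary is left untouched, and no geometric control condition is imposed. The controls are smooth and the solutions are strong. To our knowledge, these are the first results of this kind for a many-body Coulomb Hamiltonian.

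The proof removes the particles one at a time. A linear relation among eigenvalues that holds on an open set of Robin coefficients extends analytically to very singular ones. Among these is a tiny attractive window in a Dirichlet wall, which traps a particle at a chosen point $y$ with a chosen energy. When this energy is lowered, some level must eventually give up a particle to the trap and start to move. The relation survives only if a second level does so at the same moment. Because the trapped particle still acts on the others, comparing two positions of the trap turns this coincidence into a relation among systems with fewer particles.

Propagating spectral properties along analytic paths is the method of \cite{PS10,MS10}. Level crossings are used to obtain rational independence in \cite{BGRS15}, and to control one particle by deforming its domain in \cite{DJT24}. Our trap plays the role of a Helmholtz resonator \cite{Bea73}, although the domain is never changed. The passage from the spectrum to controllability uses recurrence and Kronecker's theorem as in \cite{BB14,Key18}.

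The article is organised in the following way. Section~\ref{sec:main} contains the setting, examples and main results. In Section~\ref{sec:discs} we study eigenfunctions near a Dirichlet wall, and in Section~\ref{sec:traps} we construct the traps. The main theorems are proven in Section~\ref{sec:control}. Section~\ref{sec:conclusions} gives an application to an unknown number of particles.

\section{Mathematical Preliminaries and Main Results}\label{sec:main}

We write $\norm{\cdot}_1$ and $\scalar{\cdot}{\cdot}_1$ for the norm and scalar product of $H^1$, and use the same symbol for a function and its trace. The sign of the Laplace-Beltrami operator is such that $\Delta\leq0$. A set is \emph{residual} if it contains a countable intersection of open dense sets.

\begin{definition}\label{def:circuit}
A \emph{gated circuit} of dimension $d\geq2$ consists of:
\begin{enumerate}
\item a finite disjoint union $\Omega=\bigsqcup_e\Omega_e$ of compact connected $d$-manifolds, the \emph{wires}, with smooth Riemannian metric and Lipschitz boundary;
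\item a relatively open, smooth part $\Sigma$ of $\partial\Omega$ that meets every wire, the \emph{gate};
\item a closed subspace $\mathcal L$ of $L^2(\partial\Omega\setminus\Sigma)$ and a bounded self-adjoint operator $\mathcal C$ on $L^2(\partial\Omega\setminus\Sigma)$.
\end{enumerate}
We put $\D=\{\phi\in H^1(\Omega)\mid \phi|_{\partial\Omega\setminus\Sigma}\in\mathcal L\}$. We require the circuit to be connected: if $\Omega'$ is the union of some but not all of the wires, multiplication by $1_{\Omega'}$ does not preserve $\D$.
\end{definition}

\begin{example}
Take a Thick Quantum Graph \cite{BLP21} whose graph is connected. Its quasi-$\delta$ boundary conditions identify, up to constant phases, the traces on the faces that meet at a vertex, and add to the energy a multiple of the squared norm of the common trace. Choose a patch on the external boundary of each wire, and impose Dirichlet conditions on the rest of that boundary. This is a gated circuit. The simplest case is one bounded Lipschitz domain with one smooth patch.\triang
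\end{example}

The Robin coefficients range over a \emph{profile space} $\A$. This is any real Fr\'echet space that contains $C_c^\infty(\Sigma;\R)$ and is continuously embedded in $L^\infty(\partial\Omega;\R)$. The main example is the space of smooth functions supported in $\overline\Sigma$, when $\overline\Sigma$ lies in the smooth part of the boundary.

\begin{definition}\label{def:admissible}
A real potential $V$ on $\Omega$ is \emph{admissible} if it is continuous near $\Sigma$, is locally bounded in the interior $\Omega^\circ$ outside a finite set, and satisfies $\norm{V\phi}\leq C\norm{\phi}_1$ on $H^1(\Omega)$.

A symmetric continuous function $W\colon\Omega\times\Omega\to[0,\infty]$ is an \emph{admissible interaction} if $W(x,y)<\infty$ whenever $x\in\Omega^\circ\cup\Sigma$ and $y\neq x$, and
\begin{equation}\label{eq:hardy}
\norm{W(x,\cdot)\phi}\leq C\norm{\phi}_1,\qquad x\in\Omega,\quad\phi\in H^1(\Omega).
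\end{equation}
It is \emph{nowhere additive on $\Sigma$} if there are no disjoint non-empty open sets $X,Y\subset\Sigma$ such that $W(x,y)$ has the form $a(x)+b(y)$ on $X\times Y$.
\end{definition}

\begin{example}\label{ex:coulomb}
Let the wires be non-overlapping domains in $\R^3$, with no patch touching another wire. Let $W(x,y)=g/|x-y|$ with $g>0$, and let $V$ be the Coulomb potential of finitely many interior charges. Both are admissible by Hardy's inequality. If $W$ were additive on $X\times Y$, the Hessian of $1/|z|$ at $z=x-y$ would vanish on $T_x\Sigma\times T_y\Sigma$. This is impossible, since a non-degenerate bilinear form on $\R^3$ cannot vanish on a product of two planes. The same argument covers the Yukawa potential. In a planar domain with a sufficiently small patch, one may take $W=g(1+|x-y|^2)^{-1/2}$, whose Hessian at $x=y$ is definite.\triang
\end{example}

We fix the statistics and an admissible $W$. Let $\Hs_n$ be the symmetric (bosons) or antisymmetric (fermions) subspace of $L^2(\Omega^n)$, with $\Hs_0=\mathbb C$. For admissible $V$ and real $\alpha\in L^\infty(\partial\Omega)$ define
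\begin{align*}
q_\alpha(\phi)&=\norm{\d\phi}^2-\scalar{\phi}{\mathcal C\phi}_{L^2(\partial\Omega\setminus\Sigma)}+\int_{\partial\Omega}\alpha|\phi|^2+\int_\Omega V|\phi|^2,\qquad\phi\in\D,\\
h_\alpha(\Psi)&=\sum_{i=1}^n q_\alpha^{(i)}(\Psi)+\sum_{i<j}\int_{\Omega^n}W(x_i,x_j)|\Psi|^2 .
\end{align*}
Here $q_\alpha^{(i)}$ acts on the $i$-th variable, and $\Psi\in\Hs_n\cap H^1(\Omega^n)$ belongs to $\D$ in each variable. By the trace inequality $\norm{\phi}^2_{L^2(\partial\Omega)}\leq C\norm{\phi}\norm{\phi}_1$, all terms other than the gradients have relative form bound zero. Hence $h_\alpha$ defines a semibounded self-adjoint operator $H(n,V;\alpha)$ with compact resolvent. Its eigenvalues, in increasing order and repeated according to multiplicity, are denoted by $\lambda_k(n,V;\alpha)$. We set $H(0,V;\alpha)=0$ and omit arguments that are clear from the context. Note that
\[
h_{\alpha+\beta}=h_\alpha+b_\beta,\qquad b_\beta(\Psi)=n\int_{\partial\Omega}\beta(x)\norm{\Psi(x,\cdot)}^2\,\d x .
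\]

We shall use three standard facts \cite[Chapters VII and VIII]{Kat95}. First, resolvents and eigenvalues are continuous under bounded almost everywhere convergence of $\alpha$, because the trace map is compact. Second, they converge when the forms increase to a densely defined closed form. Third, along a line $t\mapsto h_\alpha+tb_\beta$ the eigenvalues and eigenvectors can be labelled so as to be real analytic on $\R$ (Rellich's theorem).

The operator domain depends on $\alpha$, but the form domain does not. By Kisy\'nski's theorem \cite{Kis64}, for every smooth curve $\alpha(t)$ in a finite-dimensional subspace of $\A$ the equation
\begin{equation}\label{eq:schro}
i\frac{\d}{\d t}\Psi(t)=H(N,V;\alpha(t))\Psi(t)
\end{equation}
has a unitary propagator, which gives strong solutions for initial data in the operator domain.

The following are the main results of this work.

\begin{theorem}\label{thm:spectrum}
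Consider $N\geq1$ bosons or fermions on a gated circuit. Let $V$ and $W$ be admissible, with $W$ nowhere additive on the gate. Then there is a residual set $\A_0\subset\A$ such that, for $\alpha\in\A_0$, the numbers $\lambda_k(N,V;\alpha)$, $k\geq1$, are linearly independent over $\mathbb Q$. In particular they are simple eigenvalues.
\end{theorem}

\begin{theorem}\label{thm:control}
Under the same assumptions, for each $\alpha\in\A_0$ there is a residual set of $\beta\in\A$ with the following property. Let $U$ be a unitary operator on $\Hs_N$, let $\Psi_1,\dots,\Psi_m\in\Hs_N$, $r,\eta>0$ and $u_0,u_1\in(-r,r)$. Then there are $T>0$ and $u\in C^\infty([0,T])$, with $|u|<r$ and $|u'|<r$, equal to $u_0$ near $0$ and to $u_1$ near $T$, such that the propagator $U_u$ of Eq.~\eqref{eq:schro} for $\alpha(t)=\alpha+u(t)\beta$ satisfies
\[
\norm{U_u(T,0)\Psi_i-U\Psi_i}<\eta,\qquad i=1,\dots,m.
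\]
\end{theorem}

If the Robin coefficient itself is regarded as the control, no genericity is left in the statement.

\begin{corollary}\label{cor:coulomb}
Under the same assumptions, let $\mathcal U$ be any neighbourhood of $0$ in $\A$. The propagators of smooth curves in $\mathcal U$ that start and end at $0$ and lie in a two-dimensional subspace are strongly dense in the unitary group of $\Hs_N$. For the Coulomb system of Example~\ref{ex:coulomb}, with $N\geq2$ and $g\geq0$, this holds if and only if $g>0$.
\end{corollary}

\section{Dirichlet discs and normal derivatives}\label{sec:discs}

Let $B=\bigcup_eB_e$, where $B_e\subset\Sigma\cap\partial\Omega_e$ is a small closed coordinate disc, and let $B^\circ$ be its interior in $\partial\Omega$. The space $\D_B=\{\phi\in\D\mid\phi=0\text{ on }B\}$ defines a new gated circuit, with gate $\Sigma\setminus B$ and the same profile space. We mark its Hamiltonians and eigenvalues with a superscript $B$. For $y\in B^\circ$ and $p\geq0$, the potential $V+pW(y,\cdot)$ is admissible on this circuit.

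Since $d\geq2$, functions that vanish near finitely many given points of $\Sigma$ are dense in $\D$. By the min-max principle,
\begin{equation}\label{eq:capacity}
\lambda_k\leq\lambda_k^B,\qquad\lambda_k^B\to\lambda_k\quad\text{as the discs shrink to their centres.}
\end{equation}

\begin{lemma}\label{lem:normal}
Let $\Psi$ be a normalised eigenvector of $H^B(n,V;\alpha)$, $n\geq1$.
\begin{enumerate}
\item Near $B^\circ$, the map $x\mapsto\Psi(x):=\Psi(x,\cdot)\in\Hs_{n-1}$ is of class $H^2$. Its normal derivative $\dot\Psi\colon B^\circ\to\Hs_{n-1}$ is locally bounded and weakly continuous.
\item If normalised eigenvectors $\Psi_\alpha$ and their eigenvalues depend continuously on $\alpha$ in an open subset of $\A$, then $\{(\alpha,y)\mid\dot\Psi_\alpha(y)\neq0\}$ is open.
\item If $\dot\Psi$ vanishes on a non-empty open subset of $B_e^\circ$, then $\Psi$ vanishes for $x_1\in\Omega_e$.
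\end{enumerate}
\end{lemma}

\begin{proof}
The potentials map the form domain into $L^2$, so the domain of $H^B$ is the same as for $V=W=0$. In that case the operator is a sum of commuting semibounded operators, and $\Psi$ lies in the domain of each summand. By elliptic regularity, $x\mapsto\Psi(x)$ is $H^2$ on a small half-ball centred at any given point of $B^\circ$. It vanishes on the flat face and satisfies
\[
\Delta\Psi(x)=(K^x-\lambda)\Psi(x),\qquad K^x=H^B(n-1,V+W(x,\cdot);\alpha)+V(x),
\]
where $\lambda$ is the eigenvalue. The operators $K^x$ are uniformly bounded below. Therefore $\rho_\delta=(\norm{\Psi(x)}^2+\delta)^{1/2}$ obeys
\[
\rho_\delta\Delta\rho_\delta\geq\operatorname{Re}\scalar{\Psi(x)}{\Delta\Psi(x)}\geq-C\rho_\delta^2 .
\]
Thus $-\Delta\rho_0\leq C\rho_0$ weakly, as in \cite{HH77}. A subsolution that vanishes on the flat face is bounded on a smaller half-ball \cite[Theorem~8.25]{GT01}, so $-\Delta\rho_0\leq C'$ there. Comparison with the solution of $-\Delta v=C'$ having the same boundary values gives
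\begin{equation}\label{eq:barrier}
\norm{\Psi(x)}\leq C\operatorname{dist}(x,B)
\end{equation}
near the centre.

Let $\xi\in\Hs_{n-1}$ be smooth, with compact support in $(\Omega^\circ)^{n-1}$. By Eq.~\eqref{eq:hardy}, $\norm{K^x\xi}$ is bounded. So $v_\xi(x)=\scalar{\xi}{\Psi(x)}$ has bounded Laplacian and vanishes on the flat face, and hence is bounded in $C^{1,1/2}$ near the centre. By Eq.~\eqref{eq:barrier}, its normal derivative is at most $C\norm{\xi}$. Such $\xi$ are dense, which proves \emph{(i)}. All these bounds are locally uniform in $\alpha$ and $\lambda$. In the situation of \emph{(ii)}, $v_\xi$ is therefore continuous in $\alpha$ with values in $C^1$, and \emph{(ii)} follows.

For \emph{(iii)}, enlarge $\Omega_e$ slightly across the given open set, and extend $\Psi$ and the potentials by zero. The Cauchy data vanish, so we obtain a weak solution on the product of the enlarged wire with the interiors of any $n-1$ wires. The potential is locally bounded outside finitely many submanifolds of codimension $d\geq2$, and these do not disconnect the product. On a connected set, a solution of $|\Delta\Psi|\leq c|\Psi|$ with locally bounded $c$ that vanishes on an open subset is zero \cite{Aro57}.
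\end{proof}

\section{Traps made of boundary conditions}\label{sec:traps}

\subsection{A window in a Dirichlet wall}

Fix $y\in B^\circ$. Choose half-space coordinates centred at $y$ in which the metric is Euclidean at the origin. Let $D_\eps\subset B$ be the coordinate disc of radius $\eps$, and put
\[
\D^\eps=\{\phi\in\D\mid\phi=0\text{ on }B\setminus D_\eps\}\supset\D_B .
\]
Let $\sigma_\eps\leq\sigma'_\eps$ be the first two eigenvalues of the Steklov problem
\begin{equation}\label{eq:steklov}
\scalar{\phi}{\omega}_1=\sigma\int_{D_\eps}\overline\phi\,\omega\quad\text{for all }\phi\in\D^\eps,\qquad\omega\in\D^\eps .
\end{equation}
Let $\omega_\eps$ be a first eigenfunction, normalised in $L^2(\Omega)$. It does not depend on $\alpha$ or $V$.

\begin{lemma}\label{lem:window}
There is $\kappa>0$ such that, for small $\eps$,
\begin{equation}\label{eq:gap}
\sigma_\eps\leq(1-2\kappa)\sigma_\eps',\qquad\Bigl|\int_{D_\eps}\omega_\eps\Bigr|\geq\kappa|D_\eps|^{1/2}\norm{\omega_\eps}_{L^2(D_\eps)} .
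\end{equation}
Moreover, $\omega_\eps\to0$ weakly in $L^2(\Omega)$, and $\norm{\zeta\omega_\eps}_1\to0$ for every smooth $\zeta$ that vanishes near $y$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the space of functions on the half-space that are $H^1$ on bounded sets, have square-integrable gradient, and have zero trace outside the unit disc $D_1$. Poincar\'e's inequality holds on the half-balls of radius $R\geq2$ and, with constant $CR$, on the half-annuli $R<|z|<2R$. Hence the trace $\mathcal X\to L^2(D_1)$ is compact, and compactly supported functions are dense in $\mathcal X$. The quotient $\int|\nabla v|^2/\int_{D_1}|v|^2$ thus has discrete positive min-max values. The modulus of a real minimiser is a minimiser, hence harmonic and positive in the interior. So the first value is simple, and its eigenfunction has non-zero integral over $D_1$.

Rescaling compactly supported test functions bounds the upper limits of $\eps\sigma_\eps$ and $\eps\sigma_\eps'$ by the first two values. Conversely, rescale the first two eigenfunctions of Eq.~\eqref{eq:steklov} and normalise them on $D_1$. Along subsequences they converge to elements of $\mathcal X$, weakly in $H^1$ on bounded sets and strongly in $L^2(D_1)$. By lower semicontinuity, $\eps\sigma_\eps$ and $\eps\sigma_\eps'$ converge to the first two values, and the first limit function is a minimiser. This proves Eq.~\eqref{eq:gap}.

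Let $L$ be the invertible operator associated with $\norm{\cdot}_1^2$ on $\D_B$. Each $\phi\in\dom L$ is $H^2$ near $y$, and $\scalar{\phi}{\omega_\eps}_1=0$ by Eq.~\eqref{eq:steklov}. Green's formula gives
\[
\scalar{L\phi}{\omega_\eps}=-\int_{D_\eps}\overline{\partial_\nu\phi}\,\omega_\eps .
\]
This is zero for small $\eps$ if $\partial_\nu\phi$ vanishes near $y$. Such $\phi$ form a core of $L$. Indeed, functions that vanish near a point are dense in $H^{1/2}(\R^{d-1})$, and a small correction of the normal derivative in $H^{1/2}$ lifts to a small $H^2$ function with zero trace \cite[Chapter~1]{LM72}. The vectors $L\phi$ so obtained are dense, and therefore $\omega_\eps\to0$ weakly.

For the last claim we may assume that $\zeta$ is real and equals $1$ outside a small neighbourhood of $y$. Testing Eq.~\eqref{eq:steklov} with $\zeta^2\omega_\eps$ gives $\norm{\zeta\omega_\eps}_1=\norm{\omega_\eps\d\zeta}$ for small $\eps$. This is bounded, so $\zeta\omega_\eps\to0$ in $L^2$ by compactness. As $\zeta$ is arbitrary, $\norm{\omega_\eps\d\zeta}\to0$ as well.
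\end{proof}

The lemma and the compactness of the embedding $H^1\subset L^2$ give, for admissible $V$,
\begin{equation}\label{eq:small}
\norm{\omega_\eps}_1\to\infty,\quad
\sup_{\norm{\phi}_1\leq1}|\scalar{\omega_\eps}{\phi}|\to0,\quad
\norm{(V-V(y))\omega_\eps}\to0,\quad
\norm{\omega_\eps}_{L^2(\partial\Omega\setminus B)}\to0 .
\end{equation}

\begin{definition}
For $E\in\R$ let $s=\sigma_\eps\bigl(1-(E+1)/\norm{\omega_\eps}_1^2\bigr)$. The \emph{trap form} $q^{\eps,E}$ is the one-particle form on $\D^\eps$ with Robin coefficient $-s$ on $D_\eps$ and $\alpha$ elsewhere. The corresponding $n$-particle Hamiltonian is denoted by $H^{\eps,E}$.
\end{definition}

This form is affine and non-decreasing in $E$, and it agrees with $q_\alpha$ on $\D_B$. Hence the $k$-th eigenvalue of $H^{\eps,E}$ is at most $\lambda_k^B$.

Write $\phi\in\D^\eps$ as $c\,\omega_\eps+\phi^\perp$, with $\scalar{\omega_\eps}{\phi^\perp}_1=0$. The two terms are also orthogonal in $L^2(D_\eps)$, and $c=0$ if $\phi\in\D_B$. For bounded $E$ and small $\eps$, Eq.~\eqref{eq:gap} yields
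\begin{equation}\label{eq:split}
\norm{\phi}_1^2-s\int_{D_\eps}|\phi|^2=(E+1)|c|^2+\norm{\phi^\perp}_1^2-s\int_{D_\eps}|\phi^\perp|^2\geq(E+1)|c|^2+\kappa\norm{\phi^\perp}_1^2 .
\end{equation}
By Eq.~\eqref{eq:small}, the other terms of $q^{\eps,E}(\phi)$ are bounded in modulus by $\frac\kappa2\norm{\phi^\perp}_1^2+C(|c|^2+\norm{\phi^\perp}^2)$, and $\norm{\phi}^2$ differs from $|c|^2+\norm{\phi^\perp}^2$ by $o(1)(|c|^2+\norm{\phi^\perp}_1^2)$. So there are $M$ and $C$ such that
\begin{equation}\label{eq:coercive}
C^{-1}\bigl(|c|^2+\norm{\phi^\perp}_1^2\bigr)\leq q^{\eps,E}(\phi)+M\norm{\phi}^2\leq C\bigl(|c|^2+\norm{\phi^\perp}_1^2\bigr),
\end{equation}
uniformly for bounded $E$ and small $\eps$. These inequalities also hold for functions with values in a Hilbert space. Since $W\geq0$, normalised $n$-particle states with bounded energy therefore decompose in the first variable as
\begin{equation}\label{eq:decomposition}
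\Psi_\eps=\omega_\eps\otimes c_\eps+\Psi_\eps^\perp,\qquad\norm{c_\eps}+\norm{\Psi^\perp_\eps}_{H^1(\Omega;\Hs_{n-1})}\leq C .
\end{equation}
As $\sigma_\eps$ is the lowest Steklov eigenvalue, it follows that
\begin{equation}\label{eq:tracesmall}
\norm{\Psi_\eps^\perp}_{L^2(D_\eps;\Hs_{n-1})}\leq C\sigma_\eps^{-1/2}=C\norm{\omega_\eps}_{L^2(D_\eps)}/\norm{\omega_\eps}_1=o\bigl(\norm{\omega_\eps}_{L^2(D_\eps)}\bigr).
\end{equation}

\subsection{The limit of a small window}

We call $y\in\Sigma$ \emph{soft} if the particles are bosons and $W(y,y)<\infty$. The allowed occupation numbers of the trap are $p=0,\dots,n$ if $y$ is soft, and $p=0,1$ otherwise. For these $p$ define
\begin{equation}\label{eq:limit}
K_p^y=H^B\bigl(n-p,V+pW(y,\cdot);\alpha\bigr)+pV(y)+\binom p2W(y,y),\qquad\widehat H^E=\bigoplus_p\,(K_p^y+pE),
\end{equation}
where the term with $W(y,y)$ is absent for $p\leq1$.

The operator $\widehat H^E$ is the $n$-particle Hamiltonian over $L^2(\Omega)\oplus\mathbb C$, the second summand being an extra site placed at $y$. Its one-particle form is
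\[
\widehat q(\phi,c)=q_\alpha(\phi)+(E+V(y))|c|^2,\qquad\phi\in\D_B .
\]
Let $J_\eps(\phi,c)=\phi+c\,\omega_\eps$ and $\mathcal J_\eps=J_\eps^{\otimes n}$. On the sector $p=0$, $\mathcal J_\eps$ is the identity. On the sector $p=1$ it is the creation operator $A_\eps\colon\Hs_{n-1}\to\Hs_n$ of the mode $\omega_\eps$, whose adjoint is
\[
A_\eps^*\Psi=\sqrt n\int_\Omega\overline{\omega_\eps(x)}\,\Psi(x)\,\d x .
\]
Since $\omega_\eps\to0$ weakly, $\mathcal J_\eps^*\mathcal J_\eps\to\mathbb I$ weakly and $A_\eps^*A_\eps\to\mathbb I$ strongly.

\begin{proposition}\label{prop:limit}
Let $\eps\to0$ along a sequence and let $E_\eps\to E\in\R$. For every $k$, the $k$-th eigenvalue of $H^{\eps,E_\eps}$ converges to that of $\widehat H^E$. Given ordered orthonormal eigenbases $(\Psi_{k,\eps})_k$, there is an orthonormal eigenbasis $(\widehat\Psi_k)_k$ of $\widehat H^E$ such that, along a subsequence, $\Psi_{k,\eps}-\mathcal J_\eps\widehat\Psi_k\to0$ for all $k$.
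\end{proposition}

\begin{proof}
Denote the forms by $t_\eps$ and $\widehat t$. It is enough to prove two properties:
\begin{enumerate}[label=\textit{(\alph*)}]
\item $t_\eps(\mathcal J_\eps\widehat\Psi)\to\widehat t(\widehat\Psi)$ for all $\widehat\Psi\in\dom\widehat t$.
\item If $\norm{\Psi_\eps}$ and $t_\eps(\Psi_\eps)$ are bounded, then along a subsequence $\Psi_\eps-\mathcal J_\eps\widehat\Psi\to0$ for some $\widehat\Psi$ with $\widehat t(\widehat\Psi)\leq\liminf t_\eps(\Psi_\eps)$.
\end{enumerate}
Indeed, by \emph{(a)} and the min-max principle, the upper limit of the $k$-th eigenvalue is at most the $k$-th eigenvalue $\widehat\lambda_k$ of $\widehat H^E$. Then \emph{(b)} produces orthonormal vectors with $\widehat t(\widehat\Psi_k)\leq\widehat\lambda_k$. By induction on $k$, equality holds and they are eigenvectors.

Let $n=1$. Property \emph{(a)} follows from Eqs.~\eqref{eq:small} and \eqref{eq:split}. For \emph{(b)}, by Eq.~\eqref{eq:coercive} we may assume that $c_\eps\to c$ and that $\phi_\eps^\perp\to\phi$ weakly in $H^1$. Then $\phi\in\D_B$. Applying Eq.~\eqref{eq:split} to $\phi_\eps^\perp-\phi$, we find
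\[
\norm{\phi_\eps^\perp}_1^2-s\int_{D_\eps}|\phi_\eps^\perp|^2\geq\norm{\phi}_1^2+2\operatorname{Re}\scalar{\phi}{\phi_\eps^\perp-\phi}_1\to\norm{\phi}_1^2 .
\]
The remaining terms converge by compactness and Eq.~\eqref{eq:small}. This proves the proposition for one particle.

For general $n$, let $W_L=\min(W,L)$. For continuous $f$ on $\Omega$, $J_\eps^*fJ_\eps\to f\oplus f(y)$ weakly. By the Stone--Weierstrass theorem, the expectation of $W_L(x_i,x_j)$ in $\mathcal J_\eps\widehat\Psi$ converges to its expectation in $\widehat\Psi$.

To prove \emph{(b)}, expand $\Psi_\eps$ in products of one-particle eigenvectors. As $W\geq0$, the one-body part of the energy is bounded. By the case $n=1$, the tails of the expansion are then uniformly small. Convergence of the coefficients along a subsequence gives $\widehat\Psi$, and Fatou's lemma gives the inequality for the one-body part. For the interaction, use $W\geq W_L$ and let $L\to\infty$. If $W(y,y)=\infty$, this also excludes components with $p\geq2$.

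To prove \emph{(a)}, note that the one-body parts of $t_\eps(\mathcal J_\eps\,\cdot\,,\mathcal J_\eps\,\cdot\,)$ are uniformly bounded in the limiting form norm by Eq.~\eqref{eq:coercive}. They converge on product vectors, and hence everywhere. It remains to estimate
\begin{equation}\label{eq:truncation}
0\leq W-W_L\leq W^2/L .
\end{equation}
The vector $\mathcal J_\eps\widehat\Psi$ is a finite sum of permutations of terms $\omega_\eps^{\otimes p}\otimes\xi_p$, with $\xi_p\in H^1$ fixed. If $x_i$ or $x_j$ is a variable of $\xi_p$, the expectation of $(W-W_L)(x_i,x_j)$ in such a term is $O(1/L)$ by Eq.~\eqref{eq:hardy}. Otherwise $y$ is soft, and for large $L$ the function $W-W_L$ vanishes near $(y,y)$. The expectation is then at most $C\norm{\zeta\omega_\eps}_1^2$ for a cutoff $\zeta$ as in Lemma~\ref{lem:window}, and tends to zero.
\end{proof}

In the limit the trap is decoupled from the wires. The next lemma detects the weak coupling that is present for $\eps>0$.

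\begin{lemma}\label{lem:leak}
Let $\Psi$ be an eigenvector of $H^B(n,V;\alpha)$. Along a sequence $\eps\to0$, let $\Psi_\eps$ be normalised eigenvectors of $H^{\eps,E_\eps}$, with $E_\eps$ and the eigenvalues bounded. If $\scalar{\Psi}{\Psi_\eps}=0$ and $\Psi_\eps-A_\eps\xi\to0$, then $\scalar{\dot\Psi(y)}{\xi}=0$.
\end{lemma}

\begin{proof}
The vector $\Psi$ is in the form domain of $H^{\eps,E_\eps}$, and the form vanishes on the pair $(\Psi,\Psi_\eps)$. Integrate by parts in each variable, and use the eigenvalue equation for $\Psi$ and the orthogonality. This gives
\[
0=\int_{D_\eps}\scalar{\dot\Psi(x)}{\Psi_\eps(x)}\,\d x=\int_{D_\eps}\omega_\eps(x)\scalar{\dot\Psi(x)}{c_\eps}\,\d x+\int_{D_\eps}\scalar{\dot\Psi(x)}{\Psi_\eps^\perp(x)}\,\d x,
\]
in the notation of Eq.~\eqref{eq:decomposition}. By Eq.~\eqref{eq:small}, $c_\eps=n^{-1/2}A_\eps^*\Psi_\eps+o(1)\to n^{-1/2}\xi$. By Lemma~\ref{lem:normal}\emph{(i)}, $\scalar{\dot\Psi(x)}{c_\eps}\to n^{-1/2}\scalar{\dot\Psi(y)}{\xi}$ uniformly for $x\in D_\eps$. Divide the identity by $|D_\eps|^{1/2}\norm{\omega_\eps}_{L^2(D_\eps)}$. The last term tends to zero by Eq.~\eqref{eq:tracesmall}, and Eq.~\eqref{eq:gap} gives the result.
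\end{proof}

\section{Spectrum and Controllability on Thick Quantum Graphs}\label{sec:control}

\subsection{Independence of the eigenvalues}

The induction on the number of particles needs a statement about several Hamiltonians at once. A \emph{system} is a pair $S=(n,V)$ with $n\geq1$ and $V$ admissible. Fix a function $w\colon\Sigma\to\R$ that equals $W(y,y)/2$ at soft points and is arbitrary elsewhere. Put
\[
\theta_S=V|_\Sigma+(n-1)w .
\]
If the trap at $y$ can hold all $n$ particles, Eq.~\eqref{eq:limit} reads $K_n^y=n\theta_S(y)$. We call a family of systems \emph{separated} if, for any two different members $S$ and $S'$, the function $\theta_S-\theta_{S'}$ is constant on no non-empty open subset of the gate.

\begin{theorem}\label{thm:independence}
On a gated circuit, let $W$ be admissible and nowhere additive on the gate, and let $\mathcal S$ be a finite separated family. Then the constant $1$ and the functions $\alpha\mapsto\lambda_k(S;\alpha)$, $S\in\mathcal S$, $k\geq1$, are linearly independent over $\R$ on every non-empty open subset of $\A$.
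\end{theorem}

\begin{proof}
We argue for all gated circuits at once, by induction on the largest particle number in $\mathcal S$. The induction hypothesis will not be needed when that number is $1$. Suppose that a non-trivial finite relation holds on an open set $\mathcal O$.

\emph{Step 1: levels.} Multiplicities are upper semicontinuous. After shrinking $\mathcal O$, each eigenvalue in the relation therefore has constant multiplicity and occupies a fixed block of indices. If one of them is multiple, we keep only that one. We obtain distinct levels $\ell_1(\alpha),\dots,\ell_J(\alpha)$, where $\ell_j$ belongs to the system $S_j=(n_j,V_j)$ and has multiplicity $\nu_j$. Several levels may belong to the same system. One of the following holds on $\mathcal O$:
\begin{enumerate}[label=\textit{(\alph*)}]
\item $J=1$ and $\nu_1\geq2$;
\item all $\nu_j=1$, and $\sum_jc_j\ell_j$ is constant, with all $c_j\neq0$.
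\end{enumerate}

By Eq.~\eqref{eq:capacity}, we can choose $B$ and shrink $\mathcal O$ so that $\lambda_k^B(S_j)<\lambda_{k+1}(S_j)$ whenever exactly one of $k,k+1$ is in the block of $\ell_j$. For every form between those of $H$ and $H^B$, each block is then separated from the rest of the spectrum.

\emph{Step 2: continuation to the traps.} Fix $\alpha\in\mathcal O$ and $0\leq\beta\in C_c^\infty(B^\circ)$. Along $\alpha+t\beta$, $t\geq0$, the $j$-th block consists of $\nu_j$ analytic branches. For small $t$ they coincide and, in case \emph{(b)}, satisfy the relation. Hence they do so for all $t\geq0$.

By approximation, the same is true for every bounded $\beta\geq0$ supported in $B$. By monotone convergence it is true for $H^B$. It is also true for $H^{\eps,E}$, with any $y\in B^\circ$, once $E$ is so large that $-s\geq\norm{\alpha}_\infty$. In particular, $H^B(S_j;\alpha)$ has an eigenvalue $\ell_j^B(\alpha)$ of multiplicity exactly $\nu_j$, and different levels of the same system give different values $\ell_j^B$.

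By analytic continuation in $E$ we obtain non-decreasing analytic functions $\Lambda_j^\eps\colon\R\to(-\infty,\ell_j^B]$. Each $\Lambda_j^\eps(E)$ is an eigenvalue of $H^{\eps,E}(S_j)$ of multiplicity at least $\nu_j$. In case \emph{(b)}, $\sum_jc_j\Lambda_j^\eps$ is constant on $\R$.

\emph{Step 3: two crossings coincide.} Shrinking $\mathcal O$ again, choose a continuous family $\Psi_\alpha$ of normalised eigenvectors for $\ell_1^B(\alpha)$. For allowed $p\geq1$, let $\mu_{j,p,k}(\alpha,y)$ be the $k$-th eigenvalue of the operator $K_p^y$ of the system $S_j$. The line $E\mapsto\mu_{j,p,k}+pE$ meets $\ell_j^B$ at
\[
E_{j,p,k}(\alpha,y)=\bigl(\ell_j^B(\alpha)-\mu_{j,p,k}(\alpha,y)\bigr)/p .
\]
We claim that, \emph{if $\dot\Psi_\alpha(y)\neq0$, two different triples $(j,p,k)$ give the same number.}

Assume that they do not. Choose a normalised eigenvector $\xi$ of the operator $K_1^y$ of $S_1$ with $\scalar{\dot\Psi_\alpha(y)}{\xi}\neq0$, and let $E_1$ be the corresponding number $E_{1,1,k}$. Choose $E_*>E_1$ so large that, for each $j$, all the values $\mu_{j,p,k}+pE_*$ lie above the first eigenvalue of $H^B(S_j)$ that exceeds $\ell_j^B$.

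For $E\geq E_*$, the ordered eigenvalues of $H^{\eps,E}$ lie between those of $H^{\eps,E_*}$ and those of $H^B$. By Proposition~\ref{prop:limit}, for small $\eps$ the blocks thus remain separated on all of $[E_*,\infty)$. Consequently $\Lambda_j^\eps(E_*)\to\ell_j^B$.

Let $I=[E_1-1,E_*]$, and let $\Phi$ be a normalised analytic eigenvector for $\Lambda_j^\eps$. The Feynman--Hellmann formula and Eqs.~\eqref{eq:decomposition} and \eqref{eq:tracesmall} give, on $I$,
\[
0\leq\frac{\d\Lambda_j^\eps}{\d E}=\frac{n_j}{\norm{\omega_\eps}^2_{L^2(D_\eps)}}\int_{D_\eps}\norm{\Phi(x)}^2\,\d x\leq C .
\]
So along a sequence $\Lambda_j^\eps\to\Lambda_j$ uniformly on $I$. By Proposition~\ref{prop:limit}, $\Lambda_j(E)$ is an eigenvalue of $\widehat H^E(S_j)$ of multiplicity at least $\nu_j$. The graph of the continuous function $\Lambda_j$ is therefore contained in finitely many lines.

We show that all the $\Lambda_j$ are constant. Let $[E_0,E_*]$ be the largest subinterval of $I$ ending at $E_*$ on which $\Lambda_j=\ell_j^B$ for every $j$, and suppose that $E_0>E_1-1$. Immediately to the left of $E_0$, some $\Lambda_j$ follows a line of slope $p\geq1$, so $E_0=E_{j,p,k}$ for some $k$. By assumption there is only one such triple. Hence this line is a simple eigenvalue just to the left of $E_0$, which contradicts \emph{(a)}. Also, the other $\Lambda_{j'}$ are constant near $E_0$, which contradicts \emph{(b)}. Thus $\Lambda_1=\ell_1^B$ on $I$.

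For small $\delta>0$, $\ell_1^B$ has multiplicity exactly $\nu_1$ for both operators $\widehat H^{E_1\pm\delta}(S_1)$, and the numbers of eigenvalues below it differ by one. For small $\eps$ the same holds for $\Lambda_1^\eps(E_1\pm\delta)$. So at some $E_\eps$ in between, the multiplicity of $\Lambda_1^\eps(E_\eps)$ exceeds $\nu_1$. As $\delta$ is arbitrary, we can arrange that $E_\eps\to E_1$.

In this eigenspace choose a unit vector $\Psi_\eps$ orthogonal to the $\nu_1$-dimensional space $\ker(H^B-\ell_1^B)$. By Proposition~\ref{prop:limit}, a subsequence converges to a unit eigenvector of $\widehat H^{E_1}$ with eigenvalue $\ell_1^B$ and no component with $p=0$. Only one line of positive slope passes through $(E_1,\ell_1^B)$. After a change of phase, therefore, $\Psi_\eps-A_\eps\xi\to0$. Lemma~\ref{lem:leak} gives $\scalar{\dot\Psi_\alpha(y)}{\xi}=0$, a contradiction. The claim is proven.

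\emph{Step 4: moving the trap.} By Lemma~\ref{lem:normal}, the set of $(\alpha,y)\in\mathcal O\times B^\circ$ with $\dot\Psi_\alpha(y)\neq0$ is open and non-empty. Soft points form an open set, so we can pass to a non-empty open subset on which either every $y$ is soft or none is. There the countably many functions $E_{j,p,k}$ are continuous; for the dependence on $y$, use Eqs.~\eqref{eq:hardy} and \eqref{eq:truncation}. By Step~3 and Baire's theorem, two different triples satisfy
\begin{equation}\label{eq:coincidence}
E_{j,p,k}=E_{j',p',k'}\quad\text{on a non-empty open set }\mathcal O'\times Y .
\end{equation}
We shall deduce that $S_j=S_{j'}$, $p=p'$ and $k=k'$. Then Eq.~\eqref{eq:coincidence} gives $\ell_j^B=\ell_{j'}^B$, hence $j=j'$, which is the final contradiction.

Suppose first that $p=n_j$ and $p'=n_{j'}$. This is the only case at the start of the induction. Then $k=k'=1$, and Eq.~\eqref{eq:coincidence} says that $\theta_{S_j}-\theta_{S_{j'}}$ is constant on $Y$. Since $\mathcal S$ is separated, $S_j=S_{j'}$, and so $p=p'$.

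Otherwise, evaluate Eq.~\eqref{eq:coincidence} at two points $y_1,y_2\in Y$ and subtract. The levels $\ell^B$ cancel, and for $\alpha\in\mathcal O'$ we get
\begin{equation}\label{eq:lower}
\frac{\mu_{j,p,k}(\alpha,y_1)-\mu_{j,p,k}(\alpha,y_2)}{p}=\frac{\mu_{j',p',k'}(\alpha,y_1)-\mu_{j',p',k'}(\alpha,y_2)}{p'} .
\end{equation}
Up to constants, this is a relation among eigenvalues of the systems
\[
\bigl(n_j-p,\;V_j+pW(y_a,\cdot)\bigr),\qquad\bigl(n_{j'}-p',\;V_{j'}+p'W(y_a,\cdot)\bigr),\qquad a=1,2,
\]
on the circuit with gate $\Sigma\setminus B$. We omit a pair with no particles, since it contributes only constants. We list the two pairs once if $S_j=S_{j'}$ and $p=p'$. At least one pair remains.

For suitable $y_1,y_2$ the listed systems are different and separated. Indeed, the difference of two of their functions $\theta$ has the form
\[
f+a_1W(y_1,\cdot)+a_2W(y_2,\cdot),
\]
with $f$ independent of $y_1$ and $y_2$. If $a_1=a_2=0$, it equals $\pm(\theta_{S_j}-\theta_{S_{j'}})$ with $S_j\neq S_{j'}$, and there is nothing to prove. Suppose, say, that $a_1\neq0$, and let $X$ belong to a countable base of non-empty open subsets of $\Sigma\setminus B$. The pairs $(y_1,y_2)$ for which the difference is constant on $X$ form a closed subset of $Y^2$. If this set had an interior point, fixing $y_2$ and varying $y_1$ would show that $W$ is additive on a product of open sets. So it is nowhere dense, and Baire's theorem provides a pair outside all these sets.

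The listed systems have fewer particles than the largest one in $\mathcal S$. By the induction hypothesis, Eq.~\eqref{eq:lower} must be the trivial relation. This means that $S_j=S_{j'}$, $p=p'$ and $k=k'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Apply Theorem~\ref{thm:independence} to the family with the single member $(N,V)$. Each non-trivial finite rational relation among the $\lambda_k$ holds on a closed subset of $\A$ with empty interior. There are countably many such relations.
\end{proof}

\subsection{Absence of conserved quantities}

\begin{proposition}\label{prop:irreducible}
On a gated circuit with admissible $V$ and $W$, the only orthogonal projections on $\Hs_n$ that commute with $H(n,V;\alpha)$ for all $\alpha\in\A$ are $0$ and $\mathbb I$.
\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $P$ be such a projection. By convergence of resolvents, it also commutes with all the operators $H^B$ and $H^{\eps,E}$. Fix $y\in B^\circ$ and a sequence $\eps\to0$ along which $A_\eps^*PA_\eps$ converges weakly to a self-adjoint operator $R$ on $\Hs_{n-1}$.

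Let $\alpha\in\A$, and let $\mu$ be an eigenvalue of $K_1^y$ with eigenprojection $\Pi$. Choose $E$ so that $\mu+E$ is not an eigenvalue of $K_p^y+pE$ for any $p\neq1$. Let $\Pi_\eps$ be the spectral projection of $H^{\eps,E}$ for a small interval around $\mu+E$. Proposition~\ref{prop:limit} gives $\norm{\Pi_\eps-A_\eps\Pi A_\eps^*}\to0$. Since $P$ commutes with $\Pi_\eps$, for $\xi\in\ran\Pi$ we have
\[
PA_\eps\xi=\Pi_\eps PA_\eps\xi+o(1)=A_\eps\Pi R\xi+o(1).
\]
Applying $A_\eps^*$ gives $R\xi=\Pi R\xi$, and then $P^2=P$ gives $R^2\xi=R\xi$. So $R$ is a projection that commutes with $K_1^y$ for every $\alpha$. By the induction hypothesis on the circuit with gate $\Sigma\setminus B$, it is $0$ or $\mathbb I$.

Now fix $\alpha$, and suppose that $R=0$. Then the projection $P\Pi_\eps$ tends to zero in norm, so it vanishes for small $\eps$. Every eigenvector $\Psi\in\ran P$ of $H^B$ is thus orthogonal to $\ran\Pi_\eps$. By Proposition~\ref{prop:limit} and Lemma~\ref{lem:leak}, $\Pi\dot\Psi(y)=0$. As $\mu$ is arbitrary, $\dot\Psi(y)=0$. If $R=\mathbb I$, the same holds for the eigenvectors in $\ker P$.

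Each $B_e^\circ$ is therefore covered by two relatively closed sets: the common zeros of $\dot\Psi$ for the eigenvectors in $\ran P$, and those for the eigenvectors in $\ker P$. One of them has an interior point. By Lemma~\ref{lem:normal}\emph{(iii)} and permutation symmetry, one of the spaces $\ran P$ and $\ker P$ consists of functions that vanish whenever a particle is in $\Omega_e$.

Hence there is a union of wires $\Omega'$ with $\ran P\subset L^2((\Omega')^n)$ and $\ker P\subset L^2((\Omega\setminus\Omega')^n)$. If $P\neq0,\mathbb I$, both $\Omega'$ and its complement are non-empty. For $n\geq2$, the two subspaces then cannot span $\Hs_n$. For $n=1$ we get $P=1_{\Omega'}$, which preserves the form domain $\D$, against Definition~\ref{def:circuit}.
\end{proof}

\subsection{Controllability}

Fix $\alpha,\beta\in\A$ and $r>0$, and write $H_c=H(N,V;\alpha+c\beta)$. Closures are taken in the unitary group with the strong topology. Let $\mathcal G$ be the closed group generated by the operators $e^{-itH_c}$, $t\in\R$, $|c|<r$. For $|c|,|c'|<r$, let $\mathcal R(c',c)$ be the closure of the set of propagators of smooth controls with $|u|,|u'|<r$ that equal $c$ near the initial time and $c'$ near the final time.

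\begin{lemma}\label{lem:smooth}
For all $c,c'\in(-r,r)$, one has $\mathcal G\subset\mathcal R(c',c)$.
\end{lemma}

\begin{proof}
Since $H_c$ has a basis of eigenvectors, $e^{-it_mH_c}\to\mathbb I$ strongly for some $t_m\to\infty$. Hence $e^{-itH_c}\in\mathcal R(c,c)$ for negative as well as positive $t$. Controls can be concatenated, so it suffices to show that $\mathbb I\in\mathcal R(c',c)$.

Pass from $c$ to $c'$ in $m$ equal smooth ramps, each of duration $T_0/m$. Here $T_0$ is independent of $m$ and large enough that $|u'|<r$. After each ramp insert $e^{iT_0H_u/m}$, where $u$ is the value just reached. The product $U_m$ belongs to $\mathcal R(c',c)$. It is the propagator over $[0,2T_0]$ of $\varsigma(t)H_{u(t)}$, where $\varsigma=\pm1$ alternates. The function $Z(t)=\int_0^t\varsigma$ vanishes at both ends and satisfies $|Z|\leq T_0/m$.

Let $\xi,\xi'\in\Hs_N$ be smooth, with compact support in $(\Omega^\circ)^N$. They lie in the domain of every $H_c$, and their images do not depend on $c$. The curve $\Phi=\xi-iZ\xi'$ satisfies
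\[
i\frac{\d\Phi}{\d t}-\varsigma H_u\Phi=\varsigma(\xi'-H_0\xi)+i\varsigma ZH_0\xi' .
\]
By Duhamel's formula,
\[
\norm{U_m\xi-\xi}\leq2T_0\bigl(\norm{\xi'-H_0\xi}+T_0\norm{H_0\xi'}/m\bigr).
\]
Let $m\to\infty$ and then $\xi'\to H_0\xi$. Such $\xi$ are dense, so $U_m\to\mathbb I$ strongly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Let $\alpha\in\A_0$ and let $(\Phi_k)$ be an orthonormal eigenbasis of $H(\alpha)$. Join two different indices $k,l$ by an edge if $b_\beta(\Phi_k,\Phi_l)\neq0$ for some $\beta\in\A$. The projection onto the eigenvectors of a connected component preserves the form domain and reduces every form $h_\alpha+b_\beta$. By Proposition~\ref{prop:irreducible}, the graph is connected. For each edge, the $\beta$ with $b_\beta(\Phi_k,\Phi_l)=0$ form a proper closed subspace of $\A$. Take $\beta$ in the residual set that avoids all these subspaces. By Lemma~\ref{lem:smooth}, it remains to show that $\mathcal G$ is the whole unitary group.

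By Kronecker's theorem, $\mathcal G$ contains every unitary that is diagonal in the basis $(\Phi_k)$. Let $F$ be a finite connected set of indices, and let $\Pi$ project onto the span of the corresponding eigenvectors. The unitaries of $\ran\Pi$ that are limits of restrictions of elements of $\mathcal G$ form a closed group $\mathcal G_F$.

Fix $0<c<r$. By Trotter's formula, $e^{-it(H_c+L(\mathbb I-\Pi))}\in\mathcal G$ for every $L>0$. As $L\to\infty$, the associated forms increase to the restriction of $h_{\alpha+c\beta}$ to $\ran\Pi$, which is given by a Hermitian matrix $M_F$. By monotone convergence of forms \cite{Sim78}, the resolvents converge strongly to $(M_F-z)^{-1}\Pi$. Therefore the unitary groups converge on $\ran\Pi$ to $e^{-itM_F}$.

The Lie algebra of $\mathcal G_F$ thus contains $iM_F$ and all diagonal skew-Hermitian matrices. Commutators with the latter isolate each pair of off-diagonal entries of $M_F$, and these are non-zero along the edges of a connected graph. So $\mathcal G_F$ is the full unitary group of $\ran\Pi$. Every finite set of indices is contained in a finite connected one, which concludes the proof.
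\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coulomb}]
We may assume that $\mathcal U$ is open and convex. Choose $\alpha\in\A_0\cap\mathcal U$, then $\beta$ as in Theorem~\ref{thm:control}, and $r$ so small that $\alpha+(-r,r)\beta\subset\mathcal U$. Let $U_1$ and $U_2$ be the propagators of smooth ramps from $0$ to $\alpha$ and back. To approximate $U$, insert between these ramps a control with $u_0=u_1=0$ that approximates $U_2^*UU_1^*$.

If $g=0$, every propagator is the $N$-th tensor power of a one-particle unitary. It preserves the eigenvalues of the one-particle density matrix. These depend continuously on the state and, for $N\geq2$, are not the same for all states.
\end{proof}

\section{Conclusions and a further application}\label{sec:conclusions}

Theorem~\ref{thm:independence} concerns several Hamiltonians at once. For fermions, and for Coulomb bosons, it shows that the number of particles in the device need not be known.

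\begin{proposition}
In addition to the hypotheses of Theorem~\ref{thm:spectrum}, assume that the particles are fermions or that $W(y,y)=\infty$ on $\Sigma$. Then Theorem~\ref{thm:control} holds on $\Hs_1\oplus\dots\oplus\Hs_N$, with possibly smaller residual sets, for every target $U=U_1\oplus\dots\oplus U_N$ with $U_n$ unitary on $\Hs_n$.
\end{proposition}

\begin{proof}
There are no soft points, so we may choose $w$ constant on no non-empty open set. The family $\{(n,V)\mid1\leq n\leq N\}$ is then separated. By Theorem~\ref{thm:independence}, for a residual set of $\alpha$ the eigenvalues of all the sectors together are rationally independent. Repeat the proofs of Lemma~\ref{lem:smooth} and Theorem~\ref{thm:control} on the direct sum. The components of the graph are now the sectors. If $F$ consists of one finite connected set from each sector, $\mathcal G_F$ is the product of the corresponding unitary groups.
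\end{proof}

Some restriction on the position of the gate is needed in a branched circuit. If two identical dead-end wires without patches are attached in the same way to one vertex, and the potentials respect this symmetry, their exchange commutes with every Hamiltonian. For a single connected domain, one patch is enough.

Our results give no bound on the control time and do not cover particles with spin. They also leave open interactions that are additive on the gate but not elsewhere, and control through the interface phases of \cite{BLP21} alone. For the latter problem, Theorem~\ref{thm:spectrum} supplies the non-resonance hypothesis after an arbitrarily small static change on the gate.

\end{document}
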